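# A Short Proof of Input-to-State Stability for Decentralized Interval Type-2 Fuzzy Model Predictive Control with a Corrected Interconnection Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Sarbaz, Zamani, Manthouri and Ibeas on decentralized interval type-2 fuzzy model predictive control states that initial feasibility implies input-to-state stability. As printed it is false, because two indices in the interconnection term are in the wrong order. We give a counterexample, exchange the indices, and prove the theorem with the original constants. The Lyapunov weights are held fixed, and the matrix inequalities are imposed for all admissible membership grades. The proof uses one diagonal block of one constraint, the Cauchy–Schwarz inequality and the triangle inequality. It gives an explicit exponential estimate for every feasible choice of gains, optimal or not. The accompanying invariance and terminal-cost theorems are not needed for it. We prove them separately, with a larger interconnection coefficient and one joint invariant set, and show that the original coefficient and the original sets do not suffice.

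## 1. Introduction

Robust model predictive control (MPC) based on linear matrix inequalities (LMIs) recomputes a feedback gain and an invariant ellipsoid at each sampling instant [3]. Yang, Feng and Zhang [4] developed this method for Takagi–Sugeno (T-S) systems with persistent disturbances. Their analysis passes from a robust positively invariant (RPI) set to a terminal set, and then to recursive feasibility and input-to-state stability (ISS) in the sense of [5].

Sarbaz, Zamani, Manthouri and Ibeas [1] follow this route for interconnected interval type-2 (IT2) systems. Their final result, Theorem 4, asserts ISS whenever the online problem is initially feasible. Its proof rests on two appendices of block-matrix expansions, quoted lemmas on invariance and on ISS-Lyapunov functions, and a comparison of successive optimal values. A companion paper [2] treats delays in the same way. We know of no other proof of the theorem. All references to [1] concern its arXiv version.

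Our argument is that one diagonal block of the constraints already makes the closed loop a contraction. The underlying technique is classical: add the local Lyapunov functions and interchange the sums over the interconnections. See Šiljak [6], and [7] for Lyapunov analysis of fuzzy large-scale systems. Gatke, Schiller and Müller [8] give a recent small-gain treatment with local LMIs. We need no small-gain theorem, and we use no result of [1].

The contributions are as follows.

1. We show that Theorem 4 of [1] cannot be proved literally as printed. Its constraints contain $g_{ij}^TP_jg_{ij}$ where $g_{ji}^TP_jg_{ji}$ is needed, and they admit an unstable system.
2. With these indices exchanged, and with fixed weights as in [1, (15)], we prove recursive feasibility and ISS in a few lines (Theorems 3 and 4). Remarks 3 and 4 cover the other treatments of the weights that appear in [1].
3. We derive corrected invariance and terminal-cost statements from one identity (Theorems 1 and 2). They use the coefficient $N\alpha$ in place of $N\sqrt\alpha$, and a joint invariant set.

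Section 2 describes the system and the constraints. Section 3 contains the theorems, numbered as in [1]. Section 4 gives the counterexamples, and Section 5 concludes. The appendices are not needed for the main theorem.

## 2. Preliminaries

### 2.1 Definitions and a lemma

Fix $N\ge2$ and matrices $P_1,\dots,P_N\succ0$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $x=(x_1,\dots,x_N)$ put

$$\|v\|_i^2=v^TP_iv,\qquad V(x)=\|x\|_P^2=\sum_i\|x_i\|_i^2 .$$

*Definition 1:* A closed loop is *exponentially ISS* if there are $\kappa,\gamma\ge0$ and $\theta\in(0,1)$ such that all its trajectories satisfy

$$\|x(k)\|\le\kappa\theta^k\|x(0)\|+\gamma\max_{0\le t<k}\|d(t)\|,\qquad k\ge1.$$

This is a special case of ISS as defined in [1, 5].

*Definition 2:* A set is *RPI* if each of its points has its successor in the set, for all admissible membership grades and all disturbances with $\|d_i\|\le\eta_i$.

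*Lemma 1:* For every block matrix $H=(H_{ij})_{i,j=1}^N$,

$$\|Hx\|_P^2\le N\sum_i\sum_j\|H_{ji}x_i\|_j^2. \tag{1}$$

*Proof:* By Cauchy–Schwarz, $\|\sum_iH_{ji}x_i\|_j^2\le N\sum_i\|H_{ji}x_i\|_j^2$. Sum over $j$. ∎

### 2.2 System description

Subsystem $i$ has state $x_i\in\mathbb R^c$ and input $u_i=K_ix_i$. Its closed loop is

$$x_i^+=\Theta_ix_i+E_id_i+\sum_{j\ne i}g_{ij}x_j,\qquad \Theta_i=A_i+B_iK_i, \tag{2}$$

where

$$(A_i,B_i,E_i)=\sum_lw_i^l\,(A_i^l,B_i^l,E_i^l),\qquad K_i=\sum_lh_i^lK_i^l .$$

The plant grades $w_i^l$ and the controller grades $h_i^l$ are two families of convex weights. They are obtained from the lower and upper membership functions, and may be uncertain and state-dependent. No other property of the IT2 model is used. Since the grades sum to one, the matrix $P_{i\mu}$ of [1] equals $P_i$.

### 2.3 Model predictive control

The data are $Q,R\succ0$, $\tau_i,\eta_i>0$, $\lambda_i\in(0,1)$ and $\alpha\ge2$. Put $\lambda=\min_i\lambda_i$. The stage cost is

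$$\psi_i=x_i^TQx_i+u_i^TRu_i-\tau_i\|d_i\|^2.$$

Let $G_i$ be the block row $[g_{ij}]_{j\ne i}$, and define the symmetric matrix

$$L_i(\rho,W)=\begin{bmatrix}E_i^TP_iE_i-\rho I&\star&\star\\ \Theta_i^TP_iE_i&N\Theta_i^TP_i\Theta_i+C_i-W&\star\\ G_i^TP_iE_i&(1-\sqrt\alpha)G_i^TP_i\Theta_i&-(\alpha-1)G_i^TP_iG_i\end{bmatrix}, \tag{3}$$

$$C_i=\sigma N\sum_{j\ne i}g_{ji}^TP_jg_{ji}. \tag{4}$$

The coefficient used in [1] is $\sigma=\sqrt\alpha$ (also written there as $\sqrt a$).

The online variables are $K_i^l$, $Z_i$ and $\xi_i>0$. The constraints, imposed for all admissible grades, are

$$L_i\big(\lambda_i\xi_i/\eta_i^2,\ (1-\lambda_i)P_i\big)\preceq0, \tag{5}$$

$$L_i\big(\tau_i,\ P_i-Q-K_i^TRK_i\big)\preceq0, \tag{6}$$

$$K_i^TK_i\preceq Z_i,\qquad (Z_i)_{ss}\le u_{is,\max}^2, \tag{7}$$

$$\|x_i(k)\|_i^2\le\xi_i. \tag{8}$$

These are (17), (23), (18) and (26) of [1], respectively. To pass from that form to ours, substitute $X_i=\xi_iP_i$, $X_j=\xi_iP_j$, $M_i=\xi_iR$ and $N_i=\xi_i/\eta_i^2$ from [1, Table 1]. Then take Schur complements of the trailing definite blocks, and divide the first two inequalities by $\xi_i$.

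*Remark 1:* Our constraints differ from those of [1] in two ways.

First, [1] prints $g_{ij}^TP_jg_{ij}$ in (4). But $P_j$ measures vectors in subsystem $j$, and the matrix that carries $x_i$ there is $g_{ji}$. Example 1 shows that the printed order does not give stability.

Second, [1] requires (6) to be strict. This is impossible for $N\ge3$, since $G_i$ then has more columns than rows and the last diagonal block of (3) is singular. All our theorems hold with either version of (6).

## 3. Main results

Sections 3.1 and 3.2 treat the auxiliary statements of [1]. The proof of the main theorem in Section 3.3 is independent of them.

### 3.1 Robust positively invariant set

*Theorem 1:* Let $\sigma\ge\alpha$, and let (5) hold for every $i$, with $C_i$ as in (4). Then

$$\Omega=\Big\{x:\ V(x)\le\lambda^{-1}\sum_i\lambda_i\xi_i\Big\} \tag{9}$$

is RPI for (2). It contains the product of the ellipsoids $\Omega_i=\{x_i:\|x_i\|_i^2\le\xi_i\}$.

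**Proof.** See **Appendix A**.

*Remark 2:* Invariance of the individual sets $\Omega_i$, asserted in [1], does not follow from the constraints in any coupled system. Suppose that $g_{ij}v\ne0$. Take $d=0$, $x_j=tv$, and all other states zero. For large $t$ we have $x_i^+\notin\Omega_i$. Increasing $\xi_j$ puts $x_j$ in $\Omega_j$ and preserves every constraint.

Also, (7) bounds the gain rather than the input. We make no claim that $|u_{is}|\le u_{is,\max}$.

### 3.2 The terminal constraint set

*Theorem 2:* Let $\sigma\ge\alpha$, and let (6) hold for every $i$, with $C_i$ as in (4). Then, for all $x$ and $d$,

$$V(x^+)-V(x)\le-\sum_i\psi_i. \tag{10}$$

If (6) is strict, so is (10) for $(x,d)\ne0$. If (5) also holds, $\Omega$ is therefore a terminal set for $V$, in the sense that it is RPI and (10) holds on it.

**Proof.** See **Appendix B**.

### 3.3 Control algorithm

**Algorithm**

**Step 1:** Measure $x_i(k)$ in each subsystem.

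**Step 2:** Minimize $\xi_i$ subject to (5)–(8). Any feasible point may be accepted in place of a minimizer.

**Step 3:** Apply $u_i(k)=K_ix_i(k)$, advance $k$, and return to Step 1.

*Theorem 3:* With $P_i$ and $\lambda_i$ fixed, if (5)–(8) are feasible at time $0$, they are feasible at every state, and hence at every time.

*Proof:* Keep the initial $K_i^l$ and $Z_i$, and increase $\xi_i$ until (8) holds. The only other occurrence of $\xi_i$ is in (5), where the change adds a negative semidefinite matrix. ∎

*Theorem 4 (main theorem):* Let $P_i$ and $\lambda_i$ be fixed, and let $C_i$ be given by (4) with any $\sigma\ge1$, in particular with $\sigma=\sqrt\alpha$. Suppose that (5)–(8) are feasible at time $0$. Put

$$\theta=\sqrt{1-\lambda},\qquad b=\max_{i,l}\|P_i^{1/2}E_i^l\|.$$

Then the algorithm is defined at all times. For every disturbance sequence and every choice of feasible points,

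$$\|x(k)\|_P\le\theta^k\|x(0)\|_P+\frac b{1-\theta}\max_{0\le t<k}\|d(t)\|. \tag{11}$$

In particular, the closed loop is exponentially ISS.

*Proof:* Theorem 3 gives feasibility at all times. At a given time, let $H_{ii}=\Theta_i$ and $H_{ij}=g_{ij}$ for $j\ne i$. Then (2) reads $x^+=Hx+(E_id_i)_i$.

The middle diagonal block of (5) is negative semidefinite. Since $\sigma\ge1$, this gives

$$N\sum_j\|H_{ji}x_i\|_j^2\le(1-\lambda_i)\|x_i\|_i^2. \tag{12}$$

Sum over $i$ and apply (1) to get $\|Hx\|_P\le\theta\|x\|_P$. Each $E_i$ is a convex combination of the $E_i^l$, so the triangle inequality yields

$$\|x(k+1)\|_P\le\theta\|x(k)\|_P+b\|d(k)\|. \tag{13}$$

Iterating gives (11). Since $\|\cdot\|_P$ is equivalent to $\|\cdot\|$, the closed loop is exponentially ISS. ∎

*Remark 3:* The proof in [1] allows weights $P_i(k)$ that change with time. It uses uniform bounds $p_-I\preceq P_i(k)\preceq p_+I$ with $p_->0$, and the property that an update does not increase the Lyapunov value at the current state [1, (28), (31)].

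Under these two conditions our proof applies as well. The sequence $r_k=\|x(k)\|_{P(k)}$ satisfies

$$r_{k+1}\le\|x(k+1)\|_{P(k)}\le\theta r_k+b\|d(k)\|,\qquad b=\sqrt{p_+}\max_{i,l}\|E_i^l\|,$$

and exponential ISS follows. By Theorem 3, keeping the old weights is always a feasible update. The $\lambda_i$ may also vary, provided they stay above a fixed $\lambda>0$.

*Remark 4:* The simulations of [1] fix the matrices $X_1,\dots,X_N$ instead of $P_1,\dots,P_N$. With the indices exchanged, the middle block of [1, (17)] then gives (12) with $X_j$ in place of $P_j$. Hence (11) holds with these weights for as long as the applied gains satisfy that inequality.

In this variant the online problem can become infeasible (Example 3). However, [1, (17)] does not involve the state. Retaining the last feasible gains at such instants therefore preserves (11) for all time.

## 4. Numerical examples

Each example has $N=2$, one fuzzy rule, $B_i=0$ and $R=1$. We take $K_i=0$ and $Z_i=0$, so (7) holds. Because $B_i=0$, the trajectories do not depend on the gains selected.

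*Example 1 (the printed index order admits instability):* Let $E_i=0$, $\alpha=4$, $\sigma=2$, $\lambda_i=\frac12$, $Q=\frac12I$, $\tau_i=\eta_i=1$, and

$$P_1=\begin{bmatrix}16&0\\0&1\end{bmatrix},\quad A_1=\begin{bmatrix}0&\frac1{16}\\1&0\end{bmatrix},\quad g_{12}=\begin{bmatrix}1&0\\0&\frac1{16}\end{bmatrix},$$

$$P_2=\begin{bmatrix}1&0\\0&16\end{bmatrix},\quad A_2=\begin{bmatrix}0&1\\\frac1{16}&0\end{bmatrix},\quad g_{21}=\begin{bmatrix}\frac1{16}&0\\0&1\end{bmatrix}.$$

For $j\ne i$ we have $A_i^TP_iA_i=g_{ij}^TP_jg_{ij}=P_i/16$. The printed version of (4) therefore gives $C_i=P_i/4$. In both (5) and (6), $\rho>0$ and $W\succeq P_i/2$.

Put $a=A_ix_i$ and $s=g_{ij}x_j$. The quadratic form of (3) at $(d_i,x_i,x_j)$ is at most

$$-\rho\|d_i\|^2+2\|a\|_i^2-\tfrac14\|x_i\|_i^2-2a^TP_is-3\|s\|_i^2\ \le\ -\rho\|d_i\|^2-\tfrac1{16}\|x_i\|_i^2-2\|s\|_i^2 .$$

Here we used $-2a^TP_is\le\|a\|_i^2+\|s\|_i^2$ and $\|a\|_i^2=\|x_i\|_i^2/16$. Since $g_{ij}$ is invertible, the printed versions of (5) and (6) hold strictly for every $\xi_i>0$.

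The printed problem is thus feasible at $x(0)=\frac15(1,1,1,1)^T$ with $\xi_1=\xi_2=1$, in which case $X_i=P_i$. Yet every row of the system matrix sums to $17/16$, so

$$x(k)=(17/16)^k\,x(0).$$

The closed loop is not ISS.

*Example 2 (Theorems 1 and 2 fail with $\sigma=\sqrt\alpha$):* Take scalar subsystems with $A_i=0$, $E_i=P_i=\eta_i=1$ and $g_{12}=g_{21}=0.1$. Let

$$\alpha=25,\quad\sigma=5,\quad\lambda_i=0.9,\quad\xi_i=1.21,\quad Q=0.89,\quad\tau_i=1.05 .$$

Both index orders give $C_i=0.1$. With $s=0.1x_j$, the form of (3) is

$$(1-\rho)d_i^2+2d_is-24s^2+(0.1-W)x_i^2 .$$

The pair $(\rho,W)$ is $(1.089,\,0.1)$ in (5) and $(1.05,\,0.11)$ in (6). In both cases $24(\rho-1)>1$, so (5) holds and (6) holds strictly.

Now $x=(1.1,1.1)\in\Omega$ and $d=(1,1)$ give $x^+=(1.11,1.11)\notin\Omega$. Moreover, $V(x^+)-V(x)+\sum_i\psi_i=0.098>0$. Theorem 4 still applies to this system.

*Example 3 (fixing $X_i$ can destroy feasibility):* Take scalar subsystems with $A_i=E_i=0$, and let

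$$X_1=1,\quad X_2=16,\quad g_{12}=1,\quad g_{21}=\tfrac1{16},\quad\alpha=4,\quad Q=\lambda_i=\tfrac12 .$$

With the indices exchanged, [1, (17)] holds. The inequality [1, (23)] reduces to $\xi_1<\frac32$ and $\xi_2<24$, and [1, (26)] reduces to $|x_1|\le\xi_1$ and $4|x_2|\le\xi_2$. The problem is feasible at $x(0)=(1,2)$, but it is infeasible at the next step, where $x_1(1)=2$.

## 5. Conclusion

The stability theorem of [1] is false as printed, and true with its original constants once two indices are exchanged and the weights are fixed. One diagonal block then makes the closed loop a contraction, and feasibility persists because $\xi_i$ can always be increased. Invariant sets, terminal costs and optimality are not needed for this conclusion. The off-diagonal blocks enter only in the invariance and terminal-cost statements, which hold for a joint ellipsoid when $\sigma\ge\alpha$.

**Appendix A.**

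*Proof of Theorem 1:* We first show that if $\sigma\ge\alpha$ and $L_i(\rho_i,W_i)\preceq0$ for every $i$, then

$$V(x^+)\le\sum_i\big(x_i^TW_ix_i+\rho_i\|d_i\|^2\big). \tag{A.1}$$

Put $a_i=\Theta_ix_i$ and $s_i=\sum_{j\ne i}g_{ij}x_j$, so that $x_i^+=a_i+E_id_i+s_i$. As in [1, Appendix A], we group terms around $a_i+\sqrt\alpha\,s_i$. The quadratic form of $L_i(\rho_i,W_i)$ at $(d_i,x_i,(x_j)_{j\ne i})$ equals

$$\|x_i^+\|_i^2-x_i^TW_ix_i-\rho_i\|d_i\|^2+\Big[N\|a_i\|_i^2+x_i^TC_ix_i-\|a_i+\sqrt\alpha\,s_i\|_i^2\Big], \tag{A.2}$$

as is seen by expanding the two squares. Apply (1) with $H_{ii}=\Theta_i$ and $H_{ij}=\sqrt\alpha\,g_{ij}$ for $j\ne i$. Since $\sigma\ge\alpha$, the brackets have a nonnegative sum over $i$. Each expression (A.2) is nonpositive, so summing gives (A.1). The inequality is strict if the matrices are negative definite and $(x,d)\ne0$.

For (5) and $\|d_i\|\le\eta_i$, (A.1) yields

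$$V(x^+)\le(1-\lambda)V(x)+\sum_i\lambda_i\xi_i .$$

Hence $\Omega$ is RPI. It contains $\prod_i\Omega_i$ because $\lambda_i\ge\lambda$. ∎

**Appendix B.**

*Proof of Theorem 2:* Take $\rho_i=\tau_i$ and $W_i=P_i-Q-K_i^TRK_i$ in (A.1). The right-hand side becomes $V(x)-\sum_i\psi_i$, which gives (10) and its strict form. The last assertion follows from Theorem 1. ∎
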